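# Corruption-robust Offline Multi-agent RLHF without a Central Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust algorithms for offline multi-agent reinforcement learning from human feedback (MARLHF) use one learner to compute every agent's policy. We ask what happens when each agent trains alone, on its own copy of the preference data, and an attacker corrupts an $\epsilon$-fraction of each copy differently. The agents share a public random seed and do not communicate. Under *uniform coverage*, standard replicability arguments give a Nash gap of about $\sqrt\epsilon$. We show that two agents can attain the centralized rate $O(\epsilon)$ in every finite general-sum Markov game. The constant is exponential in the size of the game, and we prove that it must be. Three agents cannot beat $\sqrt\epsilon$, even with two actions each. For one-step games we classify all interaction graphs: the exponent is $1$ if every agent on a directed cycle depends on exactly one other agent, and $1/2$ otherwise. Under *unilateral coverage*, the optimal exponent is $1/3$ for every number of agents $n\ge2$, against a centralized rate of $\sqrt\epsilon$.

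## 1 INTRODUCTION

In offline MARLHF, a dataset of trajectory pairs, each labelled by all $n$ agents, is used to learn an equilibrium (Zhang et al., 2024). Nika et al. (2026) studied this problem when an $\epsilon$-fraction of the data is corrupted. For linear Markov games, they give Nash gap bounds of order $\epsilon^{1-o(1)}$ under uniform coverage and $\sqrt\epsilon$ under unilateral coverage.

A Nash equilibrium is a product policy, so it needs no coordinator at execution time. Since every sample carries all $n$ labels, clean data needs no coordinator at training time either. Each agent can download the dataset, run the same deterministic algorithm, and keep its own component. An attacker who poisons each download differently breaks this scheme, because components of different equilibria need not fit together. This suggests our question: *what does corruption cost when the agents do not share the corrupted dataset?*

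**Challenges.** Every agent can estimate the game well, but equilibria can jump under small changes of the game. The usual remedy is to round all estimates to a common random grid of mesh $r$. Under uniform coverage this adds a gap of order $r$, and the agents disagree with probability of order $\epsilon/r$. The result is $\sqrt\epsilon$. To improve on it, we make disagreement cheap.

**Our approach.** With two agents, each agent's incentives depend on a single policy. The agents therefore need only make compatible choices of which actions may be played and which must be nearly optimal. These choices form a finite graph. We use the fixed-point index to select nested components of this graph at decreasing error levels. Each agent walks into these components and stops early wherever its estimate is ambiguous. The agents always stop at adjacent vertices, and a stop that costs $r$ has probability $O(\epsilon/r)$. Our contributions are as follows.

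- For two agents under uniform coverage, we obtain an $O(\epsilon)$ gap. The optimal constant is $2^{\Theta(K)}$, where $K$ counts the agents' state–action pairs.
- For one-step games, we determine the optimal exponent for every interaction graph.
- Under unilateral coverage, we prove that the optimal rate is $\widetilde\Theta(\epsilon^{1/3})$. The lower bound also holds for coarse correlated equilibria (CCE).

| Setting | Central learner (upper bound) | Separate learners (tight) |
|---|---|---|
| Uniform coverage, $n=2$ | $\epsilon$ | $\epsilon$ |
| Uniform coverage, $n\ge3$ | $\epsilon$ | $\epsilon^{1/2}$ |
| Unilateral coverage, $n\ge2$ | $\epsilon^{1/2}$ | $\epsilon^{1/3}$ |

*Table 1: Corruption terms for games of bounded size, up to logarithms.*

## 2 PRELIMINARIES

### 2.1 Markov Games

There are $n$ agents with finite action sets $A_i$. The finite state space $S$ has layers $S_0=\{s_0\},S_1,\dots,S_{H-1}$. For $s\in S_h$,
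$$R_i(s,\mathbf a)=\langle\phi(s,\mathbf a),\theta_{i,h}\rangle\in[-1,1],\qquad P(s'|s,\mathbf a)=\langle\phi(s,\mathbf a),\xi_h(s')\rangle .$$
The last layer has no transition. The features $\phi\in\mathbb R^d$ are known. We assume $\|\phi\|\le1$, $\|\theta_{i,h}\|\le\sqrt d$ and $\|\xi_hf\|\le\sqrt d\|f\|_\infty$, where $\xi_hf=\sum_{s'}f(s')\xi_h(s')$. Indicator features are called *tabular*.

A *move* of agent $i$ is a pair $(s,a_i)$, and $K=|S|\sum_i|A_i|$ is the total number of moves. The Nash gap of a Markov product policy is
$$\mathrm{Gap}(\pi)=\sum_i\big(V_i^{\dagger,\pi_{-i}}(s_0)-V_i^\pi(s_0)\big),$$
where $\dagger$ denotes a best response.

### 2.2 Preference Data

The clean dataset $\widetilde D$ has $m$ i.i.d. samples $(\tau,\tau',o)$. The two trajectories are drawn independently from behavior policies $\mu$ and $\mu_{\rm ref}$. Let $\phi(\tau)$ and $\theta_i$ denote concatenations over the $H$ steps. Given the trajectories, the labels are independent, with
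$$\Pr(o_i=1)=\sigma(\langle\phi(\tau)-\phi(\tau'),\theta_i\rangle),$$
where $\sigma$ is the sigmoid.

### 2.3 Corruption Model

The attacker produces datasets $D_1,\dots,D_n$, each differing from $\widetilde D$ in at most $\epsilon m$ samples, where $0<\epsilon<1/2$. In a *protocol*, agent $i$ computes its policy $\pi_i$ from $D_i$ and a common random seed that is independent of $\widetilde D$. We measure $\mathbb E\,\mathrm{Gap}(\pi_1,\dots,\pi_n)$.

Our upper bounds hold even if the attacker sees the seed. In our lower bounds, the attacker ignores the seed and changes only labels, in only one copy.

### 2.4 Data Coverage

Define
$$\Sigma_\pi(h)=\mathbb E_\pi[\phi(s_h,\mathbf a_h)\phi(s_h,\mathbf a_h)^\top],\qquad \Sigma^-_{\pi,\pi'}=\mathbb E_{\pi,\pi'}[(\phi(\tau)-\phi(\tau'))(\phi(\tau)-\phi(\tau'))^\top].$$
Protocols know $\epsilon$ and the coverage constants introduced below. We write $\ell=\log(1/\epsilon)$. The symbol $\lesssim$ hides factors polynomial in $n,d,K,e^H$ and the inverse coverage constants. All lower bounds assume $m\ge6\epsilon^{-1}\log(6/\epsilon)$, so they persist with unlimited data.

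## 3 TWO AGENTS UNDER UNIFORM COVERAGE

Let $U=\bigoplus_hU_h$, where $U_h$ is spanned by the differences of features in layer $h$. The part of $\theta_i$ orthogonal to $U$ only adds a constant reward in each layer. We therefore require reward coverage only on $U$.

**Assumption 1 (Uniform coverage).** For some $\xi_R,\xi_P>0$, we have $\Sigma^-_{\mu,\mu_{\rm ref}}\succeq\xi_RI$ on $U$, and $\Sigma_\mu(h)\succeq\xi_PI$ for all $h$.

### 3.1 Algorithm

Write $i^-$ for the opponent of agent $i$. The *regret* of a move is
$$\rho_i(s,a;\pi_{i^-})=V_i^{\dagger,\pi_{i^-}}(s)-Q_i^{\dagger,\pi_{i^-}}(s,a)\ge0,$$
where $Q_i^{\dagger,\pi_{i^-}}$ is the optimal action-value function against $\pi_{i^-}$.

A *pattern* $v=(X_i,Y_i)_i$ gives each agent two sets of moves $X_i\subseteq Y_i$, with $X_i$ containing a move at every state. Moves in $X_i$ may be played, and moves in $Y_i$ should have small regret. There are $N\le3^K$ patterns. The *score* of $v$ is
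$$\mathrm{sc}(v)=\max_i\ \min_{\mathrm{supp}\,\pi_{i^-}\subseteq X_{i^-}}\ \max_{e\in Y_i}\ \rho_i(e;\pi_{i^-}).\tag{1}$$
A profile attaining all the minima is a *witness* of $v$.

Patterns $v,v'$ are *adjacent* if $X_i\subseteq Y_i'$ and $X_i'\subseteq Y_i$ for all $i$. In particular, every pattern is adjacent to itself. A *component* of a set of patterns is a connected component of the graph it induces. Lemma A.1 assigns an integer *index* to each component used below. The word "first" refers to orders fixed in advance.

**Algorithm 1** (run by each agent, with accuracy $\Delta$ and seed $u\sim\mathrm{Unif}[0,1)$).

1. Fit a game to the local copy (Lemma E.2) and compute its scores $\widehat{\mathrm{sc}}$.
2. For $0\le j\le J=\lceil\log_2(4H/\Delta)\rceil$, set
$$\delta_j=4H2^{-j-u},\qquad F_j=\{v:\widehat{\mathrm{sc}}(v)\le\delta_j\},\qquad M_j=\min_v|\widehat{\mathrm{sc}}(v)-\delta_j|.$$
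3. Let $C_0=F_0$, the set of all patterns. For $j\ge1$, let $C_j$ be the first component of $F_j$ inside $C_{j-1}$ with nonzero index.
4. Start a walk at the first pattern of $C_0$. At level $j$, append the first shortest path within $C_{j-1}$ to the first pattern of $C_j$. Let $L_j$ be the length after level $j$, with $L_0=0$.
5. Stop at position
$$P=\min\Big\{L_J,\ \min_{1\le j\le J}\Big(L_{j-1}+\Big\lfloor\Big(\frac{M_j}{2\Delta}-2\Big)_+\Big\rfloor\Big)\Big\}.\tag{2}$$
6. Play one's own component of a witness, in the fitted game, of the pattern at position $P$.

### 3.2 Theoretical guarantees

**Theorem 3.1.** *Let $n=2$ and let Assumption 1 hold. For a suitable $\Delta$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}\lesssim27^K\big(\epsilon+\sqrt{\ell/m}\big).$$

**Theorem 3.2.** *Let $k\ge2$ and $\epsilon\le(600k)^{-2}$. Consider two-agent games with $H=1$, $4k+2$ actions per agent, tabular features and uniform behavior policies. Every protocol has, for some such game and attacker,*
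$$\mathbb E\,\mathrm{Gap}=\Omega\big(k^{-5}\min\{2^k\epsilon,\sqrt\epsilon\}\big).$$

**Remark 1.** A term linear in $\epsilon$ is necessary even for a central learner, since the attacker can confuse the rewards $\pm\epsilon a/4$, $a\in\{\pm1\}$. Theorem 3.2 shows that the exponential constant is also necessary. Taking $k=\lceil\log_2(1/\epsilon)\rceil$ further shows that no bound with polynomial constants has an exponent above $1/2$.

## 4 MANY AGENTS UNDER UNIFORM COVERAGE

In this section $H=1$. An *interaction graph* is a known loopless directed graph on the agents. The reward $R_i$ depends only on $a_i$ and the actions of the in-neighbors of $i$. We call the graph *thin* if every vertex on a directed cycle has in-degree one. Acyclic graphs and all two-agent graphs are thin. The complete graph on three or more agents is not.

### 4.1 Algorithm

The cycles of a thin graph are disjoint and have no incoming edges. Agents on them can use patterns as before. The remaining agents may depend on several others, so they need to know actual policies.

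At each level, we therefore round the estimated rewards to a common random grid and build a walk through profiles in which one agent moves at a time. Agents off the cycles change their best responses during pauses inserted in this walk. Rule (2) again gives the stopping position. Appendix C contains the details.

### 4.2 Theoretical guarantees

**Theorem 4.1.** *Fix an interaction graph.*

*(a) If the graph is thin and Assumption 1 holds, some protocol satisfies*
$$\mathbb E\,\mathrm{Gap}\lesssim C\ell^2\big(\epsilon+\sqrt{\ell/m}\big),$$
*where $C$ depends only on $n$ and the action sets.*

*(b) If the graph is not thin, every protocol has worst-case expected gap $\Omega(\sqrt\epsilon)$. This holds with two actions per agent, tabular features and uniform behavior policies.*

**Remark 2.** Theorem 5.1 matches part (b) up to a logarithm. Thus the optimal exponent of every interaction graph is $1$ or $1/2$.

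## 5 LEARNING UNDER UNILATERAL COVERAGE

**Assumption 2 (Unilateral coverage).** There are a Nash equilibrium $\pi^*$ and $C_R,C_P>0$ such that every unilateral deviation $\pi=(\pi_i,\pi^*_{-i})$ satisfies
$$\Sigma^-_{\mu,\mu_{\rm ref}}\succeq C_R\Sigma^-_{\pi,\mu_{\rm ref}},\qquad \Sigma_\mu(h)\succeq C_P\Sigma_\pi(h)\quad\text{for all }h.$$

The data may now cover two equilibria without covering any walk between them. We therefore make the agents select exactly the same profile with high probability.

### 5.1 Algorithm

We combine the inverse-sensitivity mechanism with correlated sampling, both of which are known tools (Section 6). Let $\mathcal A_t$ be the deterministic central learner of Lemma E.3. It tolerates a corrupted fraction $t$ and has a finite range $\Pi_0$. For $\pi\in\Pi_0$, let $c_D(\pi)$ be the smallest fraction of $D$ that must be changed to make $\mathcal A_t$ output $\pi$.

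**Algorithm 2.** The seed consists of independent standard Gumbel variables $(g_\pi)_{\pi\in\Pi_0}$. Set $\eta=t/\log(|\Pi_0|/\epsilon)$. Agent $i$ plays its component of $\arg\min_\pi\{c_{D_i}(\pi)-\eta g_\pi\}$.

### 5.2 Theoretical guarantees

**Theorem 5.1.** *For any $n$ and $H$, under Assumption 2, Algorithm 2 with $t=(\epsilon\ell)^{2/3}$ satisfies*
$$\mathbb E\,\mathrm{Gap}\lesssim(\epsilon\ell)^{1/3}+\sqrt{\ell/m}.$$
*Under Assumption 1, the choice $t=\sqrt{\epsilon\ell}$ gives $\mathbb E\,\mathrm{Gap}\lesssim\sqrt{\epsilon\ell}+\sqrt{\ell/m}$.*

For $H=1$, the *CCE gap* of a joint action law is the sum over agents of the positive part of the largest gain from switching to a fixed action. We apply it to the law obtained by averaging a protocol over its seed, which then serves as a correlation device.

**Theorem 5.2.** *For all sufficiently small $\epsilon$, there is a family of two-agent common-payoff games with $H=1$, $d=4$ and $4\times3$ actions that satisfies Assumption 2 with $C_R=1/128$ and $C_P=1/64$. On this family, every protocol has worst-case expected Nash gap and CCE gap $\Omega(\epsilon^{1/3})$.*

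**Remark 3.** Adding agents with a single action extends the bound to every $n\ge2$. A central learner attains $O(\sqrt\epsilon)$ on the same family as $m\to\infty$, by Lemma E.3.

## 6 RELATED WORK

**Corruption-robust offline learning.** Zhang et al. (2022) treat linear MDPs, Nika et al. (2024) zero-sum Markov games, and Mandal et al. (2025) single-agent RLHF. Our data model and coverage conditions follow Nika et al. (2026), although our proofs do not use their theorems. Unilateral coverage is due to Cui and Du (2022) and Zhong et al. (2022). All these works have one learner.

**Coordination without communication.** Zero-shot coordination studies separately trained agents (Hu et al., 2020), including agents with noisy views of the game (Anwar et al., 2024). Global games study private payoff noise under a common prior (Carlsson and van Damme, 1993). The closest precursor of rule (2) is the collision-free bandit algorithm of Bubeck, Budzinski and Sellke (2021), which maps nearby estimates to adjacent nodes of a tree. Randomly shifted geometric scales also appear in tree embeddings (Fakcharoenphol et al., 2004).

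**Replicability.** Shared random rounding is a basic tool of replicable learning (Impagliazzo et al., 2022). Algorithm 2 follows the reductions from robustness to privacy (Asi et al., 2023; Hopkins et al., 2023) and from privacy to replicability (Bun et al., 2023). We claim no new technique for Theorem 5.1. Our other theorems identify when this generic method can be beaten.

**Structure of equilibria.** Components of equilibria that survive perturbation are classical (Kohlberg and Mertens, 1986). So is the decomposition of bimatrix equilibria into finitely many interchangeable sets (Jansen, 1981). Theorem 3.1 uses both ideas quantitatively. Theorem 3.2 uses arithmetic gadgets and the block embedding from the complexity of Nash equilibria (Daskalakis et al., 2009; Chen et al., 2009), with oscillation counting as in Telgarsky (2016). Exponentially long equilibrium-finding paths appear in Savani and von Stengel (2006).

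## 7 DISCUSSION

Removing the central learner preserves the corruption exponent for two agents with uniform coverage. A third agent lowers it to $1/2$, and unilateral coverage lowers it to $1/3$.

Our protocols are not computationally efficient. Their bounds also depend on the numbers of states and actions, and we have not optimized the polynomial factors. It remains open whether the logarithms in Theorems 4.1 and 5.1 are needed, and how the graph classification extends to $H>1$.

# Appendix

## A Proof of Theorem 3.1

We work in slightly greater generality, for use in Appendix C. Let $i\mapsto i^-$ be a permutation of a set of agents, with no fixed points. A *system* $q$ is a family of continuous functions $q_i(s,a;\pi_{i^-})$. Its regrets are $\rho_i(s,a)=\max_bq_i(s,b)-q_i(s,a)$, and its scores are given by (1). Regrets and scores are $2$-Lipschitz in $q$ for the supremum norm. A two-agent game corresponds to the system $q=-\rho$.

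We use the fixed-point index (Granas and Dugundji, 2003). Consider a continuous self-map of a compact convex Euclidean set, and a relatively open subset with no fixed point on its boundary. The index is an integer attached to this pair, with three properties:

- It equals $1$ on the whole set.
- It is additive over disjoint open subsets that contain all the fixed points in question.
- It is constant along homotopies with no fixed point on the boundary.

Call a set of patterns *admissible* for $q$ if it contains every pattern of score zero.

**Lemma A.1.** *The components $C$ of admissible sets have integer indices $\mathrm{ind}_q(C)$ with the following properties.*

1. *The set of all patterns is connected and has index $1$.*
2. *If $F'\subseteq F$ are admissible, the index of a component of $F$ is the sum of the indices of the components of $F'$ inside it.*
3. *If $F$ is admissible for every system on the segment $[q,q']$, its components have the same indices for $q$ and $q'$.*

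*Proof.* Let $\Phi_q$ replace each $\pi_i(\cdot|s)$ by the Euclidean projection of $\pi_i(\cdot|s)+q_i(s,\cdot;\pi_{i^-})$ onto the simplex. This map is jointly continuous in $q$ and $\pi$. Its fixed points are the profiles that play only moves of zero regret.

Say that $\pi$ *fits* $v$ if, for all $i$, $\mathrm{supp}\,\pi_i\subseteq X_i$ and $\rho_i(\cdot;\pi_{i^-})$ vanishes on $Y_i$. In this case $\pi$ is a fixed point and $v$ has score zero. Let $E_q(C)$ be the compact set of profiles that fit some pattern in $C$.

Every fixed point fits the pattern $X_i=Y_i=\mathrm{supp}\,\pi_i$. If $\pi$ fits both $v$ and $v'$, it also fits $(X_i\cap X_i',Y_i\cup Y_i')_i$. This pattern has score zero and is adjacent to both $v$ and $v'$. Hence the sets $E_q(C)$, over the components of an admissible set, partition the fixed points. Define $\mathrm{ind}_q(C)$ as the index of $\Phi_q$ on a neighborhood of $E_q(C)$ whose closure contains no other fixed point.

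Let $I$ denote the full sets of moves. Then $(X,Y),(X,I),(I,I)$ is a path, which gives property 1. Property 2 follows from additivity.

For property 3, parametrize the segment by $q^\lambda$. The sets $\{(\lambda,\pi):\pi\in E_{q^\lambda}(C)\}$ are compact. At any $\lambda_0$, choose neighborhoods of the sets $E_{q^{\lambda_0}}(C)$ with disjoint closures. By compactness, they still contain the respective sets $E_{q^\lambda}(C)$ for $\lambda$ near $\lambda_0$. Homotopy invariance makes each index locally constant, hence constant. ∎

Properties 1 and 2 show that step 3 of Algorithm 1 is well defined.

**Lemma A.2.** *Suppose two agents apply rule (2), with $|M_j-M'_j|\le2\Delta$ for all $j$. Suppose also that their first $j$ levels coincide whenever $M_1,\dots,M_j>2\Delta$. Then $|P-P'|\le1$, and both positions lie on a common prefix of their walks.*

*Moreover, if $M_1,\dots,M_j\ge(2L_J+4)\Delta$, then $P\ge L_j$.*

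*Proof.* Corresponding floor terms in (2) differ by at most one. If every $M_j$ exceeds $2\Delta$, the walks coincide and the first claim follows.

Otherwise, let $j$ be the first level with $M_j\le2\Delta$. The first $j-1$ levels coincide, and $M'_j\le4\Delta$. The $j$-th term of (2) thus equals $L_{j-1}$ for both agents, and no later term is smaller. Earlier terms differ by at most one, which proves the first claim.

For the last claim, the first $j$ terms are at least $L_J$, and all other terms are at least $L_j$. ∎

**Proof of Theorem 3.1.** By Lemma E.2, we can choose $\Delta\lesssim\epsilon+\sqrt{\ell/m}$ so that, with probability at least $1-\epsilon$, every possible copy gives regrets within $\Delta/2$ of the true ones. The failure event contributes at most $4H\epsilon$. We may assume $\Delta\le1/2$, since otherwise the bound is trivial.

*The selected patterns are adjacent.* The two fitted systems are within $\Delta$ of each other. Along the segment between them, all scores therefore stay within $2\Delta$ of those of agent 1. In particular, the margins $M_j$ of the two agents differ by at most $2\Delta$.

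If $M_j>2\Delta$, the set $F_j$ is constant and admissible along this segment. By Lemma A.1, both agents assign the same indices to its components. Lemma A.2 now shows that the selected patterns are adjacent.

*The selected patterns have small scores.* Each path in step 4 has fewer than $N$ edges. It is empty unless $C_j\ne C_{j-1}$, which happens fewer than $N$ times. Hence $L_J\le N^2$. Using the true scores, define
$$Z=\sum_v\sum_{j=1}^J\delta_j\,\mathbf 1\{|\delta_j-\mathrm{sc}(v)|\le(2N^2+5)\Delta\}.$$

Fix an agent, and let $j\ge1$ be its first level with $M_j<(2N^2+4)\Delta$. Then $\delta_j\le Z$. By Lemma A.2, its pattern lies in $C_{j-1}$, so its fitted score is at most $2\delta_j\le2Z$. If there is no such level, its pattern lies in $C_J$ and has fitted score at most $\Delta$.

*Conclusion.* By adjacency, every move played by agent $i$ belongs to the set $Y_i$ of its opponent's pattern. Its true regret is therefore at most $2Z+2\Delta$. The performance-difference identity
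$$V_i^{\dagger,\pi_{i^-}}(s_0)-V_i^\pi(s_0)=\sum_h\mathbb E_\pi\,\rho_i(s_h,a_{i,h};\pi_{i^-})$$
gives $\mathrm{Gap}\le4H(Z+\Delta)$.

The variable $Z$ depends only on the seed and the true game. For any interval $I$, a change of variables gives $\mathbb E\sum_j\delta_j\mathbf 1\{\delta_j\in I\}\le|I|/\ln2$. Thus $\mathbb EZ=O(N^3\Delta)$, and $N^3\le27^K$. ∎

## B Proof of Theorem 3.2

All our lower bounds use the following lemma.

**Lemma B.1.** *Let $(G_z)_{z\in[-1,1]}$ be one-step games with common features and a common behavior policy $\mu=\mu_{\rm ref}$. Suppose that, for some $p\in[\epsilon,1]$,*
$$\sum_i\mathbb E_\mu|R_i^z-R_i^{z'}|\le p|z-z'|.$$
*Set $T=\lceil2p/\epsilon\rceil\le3p/\epsilon$, and let $\mathrm{Gap}_t$ be the gap at $z=-1+2t/T$. Distinguish one agent. If a protocol has worst-case expected gap at most $\gamma$, there are profiles $\pi^0,\dots,\pi^T$ with*
$$\mathrm{Gap}_0(\pi^0)+\mathrm{Gap}_T(\pi^T)+\frac1T\sum_{t<T}\big(\mathrm{Gap}_t(\pi^t)+\mathrm{Gap}_t(\pi^{t+})\big)\le8\gamma.\tag{3}$$
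*Here $\pi^{t+}$ takes the distinguished agent's policy from $\pi^{t+1}$ and all other policies from $\pi^t$.*

*Proof.* Generate clean datasets $D^0,\dots,D^T$ for the $T+1$ games, using the same trajectories and the same uniform variables for the labels. Since $\sigma$ is $1/4$-Lipschitz, a given sample differs between consecutive datasets with probability at most $p/T\le\epsilon/2$. By Chernoff's bound, all consecutive datasets differ in at most $\epsilon m$ samples with probability at least $1-Te^{-\epsilon m/6}\ge1/2$. Call this event $\mathcal E$.

Let $\pi^t$ be the output when every agent receives $D^t$, with the same seed for all $t$. In game $t$, an attacker can sample $D^{t+1}$ conditionally on $D^t$, and give it to the distinguished agent whenever the budget permits. On $\mathcal E$, this attack produces $\pi^{t+}$.

The left side of (3), multiplied by $\mathbf 1_{\mathcal E}$, thus has expectation at most $4\gamma$. Some realization satisfies (3). ∎

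**Proof of Theorem 3.2.** *The games.* There are $B=2k+1$ blocks, named $0$ and $(j,l)$ for $1\le j\le k$ and $l\in\{1,2\}$. An action consists of a block and a bit. For a mixed strategy of agent 1, put
$$x_b=B\Pr[\text{block }b,\text{ bit }1],\qquad \bar x_b=B\Pr[\text{block }b].$$
Define $y_b$ and $\bar y_b$ likewise for agent 2. Set
$$s_0=x_0,\qquad s_j=x_{j,1}-x_{j,2},\qquad c_{j,l}=4s_{j-1}-l.$$
Let $\chi$ be the probability that the agents choose the same block, and let $W=2100B^4$. Define
$$U_1=-W\chi+\sum_{b\ne0}x_b(2y_b-1)+rzx_0,\qquad U_2=W\chi+\sum_{b\ne0}y_b(c_b-x_b),$$
where $r=\min\{2^k\epsilon/4,\sqrt\epsilon/(200B)\}\ge\epsilon$.

These functions are affine in each mixed strategy, so they define a bimatrix game. Apart from $W\chi$, each is bounded in absolute value by $5B^2$. The rewards are $R_i=U_i/(2W)$. Lemma B.1 applies with $p=r$, and then $T<2^k$.

Call a profile *good* if its gap for $(U_1,U_2)$ at $z=0$ is at most $1/100$.

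*Good profiles balance the blocks.* The gap in the zero-sum game $(-W\chi,W\chi)$ equals $(W/B)(\max_b\bar x_b-\min_b\bar y_b)$. For a good profile, it is at most $21B^2$. Both $\bar x$ and $\bar y$ have average $1$. Hence all their entries are within $21B^4/W=0.01$ of $1$.

*Good profiles compute.* Let $[c]$ denote $c$ clipped to $[0,1]$. We claim that $|x_b-[c_b]|\le1/8$ for $b\ne0$. Deviations within a block leave $\chi$ unchanged, and we consider two cases.

- If $x_b<[c_b]-1/8$, then $c_b-x_b>1/8$ and $\bar x_b-x_b>0.1$. Agent 2 can raise $y_b$ to $\bar y_b$, so goodness forces $y_b\ge0.91$. Agent 1 then gains more than $0.08$ by raising $x_b$ to $\bar x_b$.
- If $x_b>[c_b]+1/8$, then $[c_b]<1$, so $x_b-c_b>1/8$. Goodness forces $y_b\le0.08$. Agent 1 then gains more than $0.1$ by lowering $x_b$ to zero.

Both cases contradict goodness, which proves the claim. It follows that
$$s_{j-1}\notin(\tfrac14,\tfrac34)\ \Rightarrow\ s_j\le\tfrac14,\qquad s_{j-1}=\tfrac12\ \Rightarrow\ s_j\ge\tfrac34.\tag{4}$$

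*A short chain is impossible.* Distinguish agent 2, and suppose that $16W\gamma\le\min\{r/5,1/(200T)\}$. Replacing $z$ by zero changes an unscaled gap by at most $rB\le1/200$. So all profiles in (3) are good. Deviations within block $0$ give $s_0\le1/4$ at $\pi^0$ and $s_0\ge3/4$ at $\pi^T$.

Join $\pi_1^0,\dots,\pi_1^T$ by straight segments. Both endpoints of segment $t$ are good against $\pi_2^{t+1}$. The gap is convex in agent 1's strategy, so (4) holds along the entire path.

Say that a function has $a$ *crossings* if it is alternately at most $1/4$ and at least $3/4$ at $a+1$ successive times. By (4) and the intermediate value theorem, $a$ crossings of $s_{j-1}$ give $2a$ crossings of $s_j$. Thus $s_k$ has $2^k$ crossings. But $s_k$ is affine on each segment, so it has at most $T<2^k$ crossings.

This contradiction gives $\gamma=\Omega(\min\{r,\epsilon/r\}/W)=\Omega(r/W)$, which is the stated bound. ∎

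## C Proof of Theorem 4.1

**Part (a).** Fix a joint action $\mathbf a^0$. Represent the game by the tables $(R_i(\mathbf a)-R_i(\mathbf a^0))/2$, where the actions irrelevant to $R_i$ are fixed as in $\mathbf a^0$. This halves all gaps.

By Lemma E.2, outside an event of probability $\epsilon$, every agent estimates all entries within some $\Delta$ with $\epsilon\le\Delta\lesssim\epsilon+\sqrt{\ell/m}$. The estimates lie in $[-1,1]$. We may again assume $\Delta\le1/2$. In this proof, $O(\cdot)$ hides constants depending on $n$ and the action sets.

*Rounding.* Let $\delta_j=2^{-j}$ and $J=\lceil\log_2(1/\Delta)\rceil$, and let the seed $u$ be uniform on $[0,1)$. For $j\ge1$, an agent forms $R^j$ by rounding its entries down to the grid $u+\delta_j\mathbb Z$. Let $M_j$ be the least distance from one of its unrounded entries to this grid. Put $R^0=0$. Then $\|R^j-R^{j-1}\|_\infty\le3\delta_j$.

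*Agents on cycles.* These agents form a system in the sense of Appendix A, with $i^-$ the predecessor of $i$. If there are no cycles, we skip this step. Let $F_j$ be the set of patterns whose score in $R^j$ is at most $6\delta_j$.

Scores change by at most $6\delta_j$ along $[R^{j-1},R^j]$. Hence $F_j\subseteq F_{j-1}$, and $F_{j-1}$ is admissible on this whole segment. By Lemma A.1, we can choose nested components $C_j$ of $F_j$ with nonzero index for $R^j$. All choices below follow fixed rules.

Level $j$ starts at an $R^{j-1}$-witness of the first pattern of $C_{j-1}$. It then visits $R^j$-witnesses of the patterns on a shortest path in $C_{j-1}$ to the first pattern of $C_j$. Between consecutive witnesses, we change one agent's policy at a time.

Each of these witnesses bounds the $R^j$-regrets on its sets $Y_i$ by $18\delta_j$. By adjacency, each cycle agent has regret at most $18\delta_j$ at every profile visited.

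*Other agents.* Add the remaining agents in topological order, starting level 1 at fixed pure actions. Each starts level $j$ at a best response for $R^{j-1}$, which has regret at most $6\delta_j$ for $R^j$. Insert a first step that switches it to a best response for $R^j$.

View each existing step as a segment. Only one agent moves along it, so the payoffs of the new agent $i$ are affine there. Cut the segment into at most $|A_i|$ pieces, each with a constant best response. Before each piece, insert a step that switches $i$ to that response.

Earlier agents' rewards do not depend on $i$. Their regrets are convex along each segment, so their bounds also hold at the new cut points. The completed level thus has $O(1)$ steps, each changing one policy. All its profiles have true gap $O(\delta_j+\Delta)$.

*Stopping.* Each agent plays its component of the profile at position (2). Margins of different agents differ by at most $2\Delta$, and $M_j>2\Delta$ forces their tables $R^j$ to coincide. So Lemma A.2 applies to every pair of agents, and all agents select from two consecutive profiles. These differ in only one policy. The profile actually played is therefore the one selected by some agent.

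Since $L_J=O(J)$, there is a deterministic $w=O(J\Delta)$ with $w\ge(2L_J+4)\Delta$. If $j$ is that agent's first level with $M_j<w$, Lemma A.2 bounds the gap by $O(\delta_j+\Delta)$. If there is no such level, the gap is $O(\Delta)$.

The event $M_j<w$ requires a true entry to lie within $w+\Delta$ of the level-$j$ grid. This has probability $O(J\Delta/\delta_j)$. Summing over levels gives $\mathbb E\,\mathrm{Gap}=O(J^2\Delta)$, and $J=O(\ell)$. ∎

**Part (b).** Let agent $0$ lie on a cycle and have in-degree at least two. Relabel a shortest cycle through it as $0\to1\to\dots\to k\to0$. Let $w\ne k$ be another in-neighbor of $0$. By minimality, $w$ is not on this cycle.

Use actions $\pm1$ and $r=\sqrt\epsilon$. Define
$$U_w=rza_w,\qquad U_0=a_0(a_w/2-a_k),\qquad U_j=a_ja_{j-1}\quad(1\le j\le k).$$
All other payoffs are zero, and $R_i=U_i/2$.

Let $x_i$ be the mean action of agent $i$, let $g$ be the unscaled gap, and put $e=x_w/2-x_k$. We claim that $|e|\le10g$. By symmetry, suppose that $e>10g$. Then $g<0.15$. Agent $0$ has regret $e(1-x_0)$, so $x_0>0.9$. Whenever $x_{j-1}\ge3/4$, the regret $x_{j-1}(1-x_j)$ forces $x_j\ge0.8$. Hence $x_k\ge3/4$ and $e<0$, a contradiction.

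Apply Lemma B.1 with $p=r$, distinguishing agent $w$. If $\gamma\le r/32$, its regrets at the two endpoints give $x_w^T-x_w^0\ge1$. On the other hand,
$$\tfrac12|x_w^{t+1}-x_w^t|\le|e(\pi^t)|+|e(\pi^{t+})|.$$
Summing and using (3) gives $1\le320T\gamma$. Therefore $\gamma=\Omega(\min\{r,\epsilon/r\})=\Omega(\sqrt\epsilon)$. ∎

## D Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Condition on clean data for which Lemma E.3 holds, and let $\omega$ be its gap bound. Let $\pi^\circ$ be the choice of Algorithm 2 on the clean data. By the Gumbel-max identity, $\Pr(\pi^\circ=\pi)$ is proportional to $w_\pi=\exp(-c_{\widetilde D}(\pi)/\eta)$.

Some policy has $c_{\widetilde D}=0$, so
$$\Pr\big(c_{\widetilde D}(\pi^\circ)>t\big)\le|\Pi_0|e^{-t/\eta}=\epsilon.$$
Outside this event, $\pi^\circ$ is the output of $\mathcal A_t$ on a $t$-corruption of $\widetilde D$. Hence $\mathrm{Gap}(\pi^\circ)\le\omega$.

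The same identity shows that $\pi$ wins by a margin above $2\epsilon$ with probability at least $e^{-2\epsilon/\eta}w_\pi/\sum_{\pi'}w_{\pi'}$. These events are disjoint, so one of them occurs with probability at least $1-2\epsilon/\eta$. Since $|c_{D_i}-c_{\widetilde D}|\le\epsilon$, every agent then chooses $\pi^\circ$, whatever the attack.

Using $\log|\Pi_0|\lesssim\ell$, we get $\mathbb E\,\mathrm{Gap}\lesssim\omega+\epsilon+\epsilon\ell/t$. Substituting the two bounds of Lemma E.3 and the stated values of $t$ completes the proof. ∎

**Proof of Theorem 5.2.** *The games.* Agent 1 chooses $a\in\{+,-,u,w\}$ and agent 2 chooses $b\in\{+,-,u\}$. For a small $r$ fixed below, let
$$f(u,+)=-r,\qquad f(-,u)=r,\qquad f(w,u)=1,$$
and let $f=0$ elsewhere. For $\zeta=\pm1$, both agents receive $U/4$, where
$$U=-\mathbf 1\{\{a,b\}=\{+,-\}\}+\zeta\mathbf 1\{a=b=u\}-3\cdot\mathbf 1\{a=w\}+zf(a,b).$$
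The features are these three indicators and $f$, divided by $\sqrt2$. The profile $(+,+)$ is an equilibrium for $z\ge0$, and $(-,-)$ is an equilibrium for $z\le0$.

Let $p=r^2\le1/2$. Under $\mu=\mu_{\rm ref}$, the action $a$ is uniform on $\{+,w\}$. Independently, $b=u$ with probability $p$, and otherwise $b$ is uniform on $\{+,-\}$. The data law does not depend on $\zeta$, and the reward condition of Lemma B.1 holds with this $p$.

*Coverage.* For $v\in\mathbb R^4$, put $\psi=\sqrt2\langle\phi,v\rangle$ and $Q=v_1^2+v_3^2+pv_4^2$. The cells $(+,+)$, $(+,-)$ and $(w,+)$ each have probability at least $1/8$, and their values of $\psi$ are $0$, $v_1$ and $v_3$. The cell $(w,u)$ has probability $p/2$ and value $v_3+v_4$. For independent copies under $\mu$, this gives
$$\mathbb E(\psi-\psi')^2\ge Q/32,\qquad \mathbb E\psi^2\ge Q/64.$$
Direct substitution gives $\mathbb E_\mu\psi^2\le Q$. It also gives $\psi^2\le Q$ on every unilateral deviation from $(+,+)$ or $(-,-)$. Hence $C_R=1/128$ and $C_P=1/64$ are valid.

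*Approximate equilibria.* Let $\nu$ be any joint law, with marginals $x$ and $y$. Let $g$ be the positive part of the largest unscaled deviation gain, over both agents and both values of $\zeta$. Put $\alpha=\nu(a\ne b)$ and $\beta=\nu(\{a,b\}=\{+,-\})$.

For $\zeta=1$, the two deviations to $u$ give
$$g\ge(y_u-\nu_{uu})+\beta+2x_w-rzy_+-r\alpha,\tag{5}$$
$$g\ge(x_u-\nu_{uu})+\beta+z(x_w-\nu_{wu})+rzx_--r\alpha.\tag{6}$$
We also have $\alpha\le\beta+(x_u-\nu_{uu})+(y_u-\nu_{uu})+x_w$. Adding (5) and (6) therefore yields
$$|x_\pm-y_\pm|\le\alpha\le2g+4r.\tag{7}$$

At $z=-1$, inequality (5) gives $y_+\le g/r+\alpha$. Thus $x_+=O(g/r+r)$.

At $z=1$, inequality (6) gives $x_-\le g/r+\alpha$. For $\zeta=-1$, agent 1's deviation to $+$ gives $\nu_{uu}\le g+r+y_-$. Thus
$$x_+\ge1-x_--\nu_{uu}-\alpha\ge1-O(g/r+r).$$

*The chain.* Let $\gamma$ be the worst-case expected CCE gap against attackers that ignore the seed. Repeat the proof of Lemma B.1, distinguishing agent 2. Use seed-averaged joint laws in place of profiles, and average the CCE gap over $\zeta$. This gives (3) for laws $\nu^t$ and $\nu^{t+}$, where $\nu^{t+}$ has marginals $x^t$ and $y^{t+1}$.

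Suppose $\gamma\le cr$ and $r\le c$ for a small absolute constant $c$. The endpoint bounds give $x_+^T-x_+^0\ge1/2$. By (7) and (3),
$$\tfrac12\le\sum_{t<T}\big(\alpha(\nu^{t+})+\alpha(\nu^{t+1})\big)\le CTr\le3Cr^3/\epsilon$$
for an absolute constant $C$.

Now choose $r=(\epsilon/(12C))^{1/3}$. For small $\epsilon$, we have $r\le c$ and $\epsilon\le p\le1/2$, and the last display is false. Hence $\gamma>cr=\Omega(\epsilon^{1/3})$.

Finally, the CCE gap is convex and equals the Nash gap on product laws. The same bound therefore holds for the expected Nash gap. ∎

## E Technical Results

The following estimates are standard. We include proofs because we need them to hold simultaneously for all corruptions.

**Lemma E.1.** *Let $(x_j,y_j)_{j\le m}$ be i.i.d. in $\mathcal Z\subset\mathbb R^k\times\mathbb R$, with $\mathbb E[y|x]=\psi(\langle x,w^*\rangle)$ and $\Sigma=\mathbb Exx^\top$. Here $\psi=\Psi'$ has positive derivative, and $w^*$ lies in a compact convex set $\mathcal W$. Assume that $\|x\|$, $\|w\|$, $|y-\psi(\langle x,w\rangle)|$ and $1/\psi'(\langle x,w\rangle)$ are at most $B\ge1$ on $\mathcal Z\times\mathcal W$. Put $\lambda=CB^2\log(4k/\delta)/m$ for a large absolute constant $C$.*

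*With probability at least $1-\delta$, the following holds for every $t$ and every $t$-corruption within $\mathcal Z$. Let $\Lambda$ be its empirical second-moment matrix. Let $\hat w$ minimize $\sum_j(\Psi(\langle x_j,w\rangle)-y_j\langle x_j,w\rangle)$ over $\mathcal W$ on the corrupted sample, and put $e=\hat w-w^*$. Then, for all $v$,*
$$\|v\|^2_{\Sigma+\lambda I}\le2\|v\|_\Lambda^2+2(tB^2+\lambda)\|v\|^2,\tag{8}$$
$$\|e\|_\Lambda^2+\|e\|_\Sigma^2\le\mathrm{poly}(B,k)\,(t\|e\|+\lambda).\tag{9}$$

*Proof.* The vector $\tilde x=(\Sigma+\lambda I)^{-1/2}x$ has squared norm at most $B^2/\lambda$ and second moment at most $I$. By the matrix Bernstein inequality, its clean empirical second moment is within $1/2$ of its mean in operator norm, with probability at least $1-\delta/2$. Corruption changes $\Lambda$ by at most $tB^2$. This gives (8).

Let $\bar g$ be the clean average of $(y-\psi(\langle x,w^*\rangle))\tilde x$. Bernstein's inequality in each coordinate gives $\|\bar g\|^2\le\mathrm{poly}(B,k)\lambda$ with probability at least $1-\delta/2$. First-order optimality of $\hat w$ gives
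$$\|e\|_\Lambda^2/B\le\|\bar g\|\,\|e\|_{\Sigma+\lambda I}+2tB^2\|e\|.$$
Combining this with (8), the bound $\|e\|\le2B$ and the AM–GM inequality proves (9). ∎

We apply the lemma to two kinds of regression:

- Logistic regression of each label, coded as $0$ or $1$, on $\phi(\tau)-\phi(\tau')$. The set $\mathcal W$ is the projection of the feasible reward parameters onto $U$. This gives $\hat\theta_i$.
- Least squares of $f(s_{h+1})$ on $\phi(s_h,\mathbf a_h)$ along $\tau$, for every $f\in\{\pm1\}^{S_{h+1}}$. The set $\mathcal W$ is the ball of radius $\sqrt d$. This gives $\hat w_h(f)$.

By a union bound, all conclusions hold with $\lambda\lesssim\ell/m$ on one event of probability at least $1-\epsilon$. The next two lemmas hold on this event, for every $t$-corruption.

**Lemma E.2.** *Under Assumption 1, one can fit a game whose rewards, up to a constant for each agent and layer, are within $\lesssim t+\sqrt{\ell/m}$ of the truth. The same bound holds for its transitions in $\ell_1$, and for all regrets and gaps.*

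*Proof.* Coverage and (9) bound every regression error by $\lesssim t+\sqrt{\ell/m}$. Choose a feasible game $(\theta',\xi')$ that minimizes the largest of the distances $\|\mathrm{Proj}_U\theta_i'-\hat\theta_i\|$ and $\|\xi'_hf-\hat w_h(f)\|$. The true game is feasible, so the triangle inequality bounds the reward and transition errors. Backward induction bounds the errors of all values, up to constants in each layer. These constants cancel in regrets and gaps. ∎

**Lemma E.3.** *There is a deterministic learner $\mathcal A_t$, with range $\Pi_0$ satisfying $\log|\Pi_0|\lesssim\ell$, whose gap is*

- *$\lesssim\epsilon+t+\sqrt{\ell/m}$ under Assumption 1;*
- *$\lesssim\epsilon+\sqrt{t+\ell/m}$ under Assumption 2.*

*Proof.* Consider the product policies whose probabilities are multiples of $1/\lceil1/\epsilon\rceil$. This net has logarithmic size $\lesssim\ell$, and rounding to it changes any gap by $\lesssim\epsilon$. Under Assumption 1, round an equilibrium of the game fitted in Lemma E.2.

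Under Assumption 2, keep every feasible game whose parameters are within $\beta$ of all the regression estimates, in the corresponding $\Lambda$-seminorms. By (9), some $\beta\lesssim\sqrt{t+\ell/m}$ keeps the true game. Output the net policy whose largest gap over the kept games is smallest. It suffices to bound the gap of $\pi^*$ in each kept game.

Let $V'$ denote values in such a game. For a unilateral deviation $\pi$ from $\pi^*$, the simulation identity gives
$$V_i'^{\pi}(s_0)-V_i^\pi(s_0)=\mathbb E_\pi\langle\phi(\tau),\theta_i'-\theta_i\rangle+\sum_{h<H-1}\mathbb E_\pi\langle\phi(s_h,\mathbf a_h),(\xi_h'-\xi_h)V_i'^{\pi}\rangle,$$
with expectations taken in the true game.

Subtract $\mathbb E_{\mu_{\rm ref}}\langle\phi(\tau),\theta_i'-\theta_i\rangle$, which does not depend on $\pi$. By Cauchy–Schwarz, Assumption 2 and (8), the remainder has absolute value $\lesssim\sqrt{t+\ell/m}$. Here the transition bounds extend from sign functions to $V_i'^\pi/H$ by convexity. The subtracted term cancels in the gap, and $\pi^*$ has true gap zero. This proves the claim. ∎
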